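# A Short Convergence Proof for the Proximal Augmented Lagrangian Method in Convex CVaR-Based Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sparse linear regression with a convex loss under the conditional value at risk (CVaR) can be solved by an inexact proximal augmented Lagrangian method. The main convergence theorem of Wu, Cui, Li, and Sun (2023) treats nondecreasing penalty parameters and nonincreasing proximal parameters bounded away from zero. It gives global convergence under a summable stopping tolerance, and an explicit rate when a relative stopping criterion and an error bound also hold. We prove the whole theorem from one inequality, obtained by expanding a square. The proof involves only the computed iterates. It needs no maximal monotonicity, no exact proximal step, and no transfer of estimates from exact steps to inexact ones. It also gives a smaller rate factor. Under both stopping criteria and the error bound, this factor shows that the distance to the solution set converges superlinearly whenever the penalty parameter tends to infinity, even if the relative tolerance is a fixed number less than one.

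**Keywords:** conditional value at risk • augmented Lagrangian • proximal point algorithm • error bound • superlinear convergence

## 1. Introduction

Risk-averse regression fits a model to the observations with the largest losses. Let $A\in\mathbb R^{n\times d}$ be a feature matrix, $b\in\mathbb R^n$ a response vector, and $\ell:\mathbb R\to[0,\infty)$ a convex loss. For an integer $1\le k\le n$, let $f(z)$ be the sum of the $k$ largest numbers among $\ell(z_1),\dots,\ell(z_n)$, and let $h(x):=\|x\|_1$. Up to a rescaling of the parameter $\lambda>0$, the CVaR-based sparse regression problem is

$$\underset{x\in\mathbb R^d}{\text{minimize}}\quad f(Ax-b)+\lambda h(x). \tag{1}$$

Wu et al. (2023) solve (1) by applying a proximal augmented Lagrangian method to its dual. Each subproblem is stopped once its gradient is small. Their theorem 1 states that the iterates converge and that, under an error bound, the distance to the Karush–Kuhn–Tucker (KKT) set obeys an explicit estimate at every iteration. That theorem is our subject. Their other theorems concern the inner Newton solver, a sieving strategy, and a nonconvex extension.

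Wu et al. obtain the theorem from Li et al. (2020), whose proof is the simplest we know of the full statement. It follows Rockafellar (1976a, b) and Luque (1984). One first constructs the exact proximal step of a maximal monotone operator and records its firm nonexpansiveness. The gradient tests are then converted into bounds on the distance between the exact and the computed step. Convergence is proved by following both sequences. Finally, a rate is proved for the exact step and transferred to the computed one.

Later work has extended this theory in several directions. Rockafellar (2023) expresses the asymptotic rate through the modulus of metric subregularity, and Li et al. (2026) allow semidefinite proximal terms. Zhu et al. (2026) analyze a different stopping rule by means of an auxiliary sequence, and obtain a rate under additional parameter conditions. Louzeiro et al. (2026) give a compact rate proof for minimization on Hadamard manifolds when the solution is unique. Their proof also passes through the exact step.

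Our aim is to remove the exact step from the argument. Every computed iterate comes with an explicit KKT residual. We consider the single quantity

$$R=\sqrt{(\text{distance of the new iterate from a KKT point})^2+(\text{scaled norm of its residual})^2}$$

and show that $R$ is at most the previous distance plus the subproblem error. Summable errors then give convergence. For the rate, the relative criterion bounds $R$ from above and the error bound bounds it from below.

Several ingredients are known. Rockafellar (1976b, proof of proposition 3) observed that an inexact step is an exact step from a shifted center, and used this to compare it with the unshifted step. Eckstein (1998) and Han and He (2001) prove convergence with the error kept inside the proximal inclusion. Brito et al. (2026) likewise compare each inexact step only with a zero of the operator. Solodov and Svaiter (1999) apply a growth condition at the computed point, for a method with an extra projection step. Our convergence argument ends with the usual quasi-Fejér reasoning (Opial 1967, Combettes and Vũ 2013), and combining a sum of squares with an error bound goes back to Rockafellar (1976b) and Luque (1984). What we add is the observation that the relative error can be absorbed into $R$ itself. This yields the stated rate for the uncorrected method, at every iteration and for every relative tolerance less than one.

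Section 2 lists the textbook facts that we use. Section 3 states and proves the theorem. Section 4 sharpens the factor and treats relative tolerances that do not vanish. Two short supporting proofs are in the appendices.

## 2. Preliminaries

For a positive definite matrix $M$, we write $\|w\|_M:=\langle w,Mw\rangle^{1/2}$ and $\operatorname{dist}_M(w,S):=\inf_{\bar w\in S}\|w-\bar w\|_M$. Norms and distances without a subscript are Euclidean.

Let $q$ be a real-valued convex function on a Euclidean space, and let $q^*$ be its conjugate. Then $q$ is continuous, and the subgradient inequality shows that $\partial q$ is monotone and has a closed graph. The Moreau envelope of $q$ is $\operatorname{env}_q(y):=\min_p\{q(p)+\frac12\|p-y\|^2\}$, and the unique minimizer is denoted by $\operatorname{Prox}_q(y)$. They satisfy

$$\nabla\operatorname{env}_q(y)=y-\operatorname{Prox}_q(y)\in\partial q(\operatorname{Prox}_q(y)). \tag{2}$$

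The equality is in Rockafellar and Wets (1998, theorem 2.26), and the inclusion is the optimality condition for the minimizer. These facts apply to $\lambda h$. They also apply to $f$, which is a maximum of finitely many real-valued convex functions.

## 3. Convergence of the Proximal Augmented Lagrangian Method

With the variable $z=Ax-b$, Problem (1) and its dual become

$$\underset{x,\,z}{\text{minimize}}\ \{f(z)+\lambda h(x)\mid Ax-z=b\}, \tag{P}$$

$$\underset{u}{\text{maximize}}\ -g(u),\qquad g(u):=(\lambda h)^*(-A^\top u)+f^*(u)+\langle u,b\rangle. \tag{D}$$

For $w=(u,x,z)$, define the KKT operator and the KKT set by

$$\mathcal T(w):=\{z-Ax+b\}\times\big(A^\top u+\partial(\lambda h)(x)\big)\times\big(-u+\partial f(z)\big),\qquad S:=\{w\mid 0\in\mathcal T(w)\}.$$

We need only the following standard properties, which are verified in Appendix A.

**Lemma 1.** *(a) The set $S$ is nonempty. If $(\bar u,\bar x,\bar z)\in S$, then $\bar u$ solves (D) and $(\bar x,\bar z)$ solves (P).*

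*(b) The graph of $\mathcal T$ is closed, and $\langle\xi,w-\bar w\rangle\ge0$ whenever $\xi\in\mathcal T(w)$ and $\bar w\in S$.*

### 3.1. The Algorithm and the Theorem

Given $w^t=(u^t,x^t,z^t)$ and $\sigma_t,\tau_t>0$, the proximal augmented Lagrangian of (D) is, up to an additive constant,

$$\begin{aligned}
\varphi_t(u):={}&\frac1{\sigma_t}\Big[\tfrac12\|x^t-\sigma_tA^\top u\|^2-\operatorname{env}_{\sigma_t\lambda h}(x^t-\sigma_tA^\top u)\Big]\\
&+\frac1{\sigma_t}\Big[\tfrac12\|z^t+\sigma_tu\|^2-\operatorname{env}_{\sigma_tf}(z^t+\sigma_tu)\Big]+\langle u,b\rangle+\frac{\tau_t}{2\sigma_t}\|u-u^t\|^2.
\end{aligned}$$

**Algorithm 1** (Wu et al. 2023)

Choose any $w^0$, a positive nondecreasing sequence $\{\sigma_t\}$, and a positive nonincreasing sequence $\{\tau_t\}$. For $t=0,1,\dots$, perform two steps.

1. Find an approximate minimizer $u^{t+1}$ of $\varphi_t$.
2. Set $x^{t+1}=\operatorname{Prox}_{\sigma_t\lambda h}(x^t-\sigma_tA^\top u^{t+1})$ and $z^{t+1}=\operatorname{Prox}_{\sigma_tf}(z^t+\sigma_tu^{t+1})$.

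Put $\mathcal M_t:=\operatorname{Diag}(\tau_tI_n,I_d,I_n)$ and $\gamma_t:=\max(\tau_t,1)$. We abbreviate $\|\cdot\|_{\mathcal M_t}$ and $\operatorname{dist}_{\mathcal M_t}$ to $\|\cdot\|_t$ and $\operatorname{dist}_t$. The stopping criteria for step 1 are

$$\|\nabla\varphi_t(u^{t+1})\|\le\frac{\min(\sqrt{\tau_t},1)}{\sigma_t}\,\varepsilon_t, \tag{A}$$

$$\|\nabla\varphi_t(u^{t+1})\|\le\frac{\min(\sqrt{\tau_t},1)}{\sigma_t}\,\delta_t\,\|w^{t+1}-w^t\|_t. \tag{B}$$

Here $\varepsilon_t>0$, $0<\delta_t<1$, and both sequences are summable. The *error bound condition* requires that, for each $r>0$, some $\kappa>0$ satisfy

$$\operatorname{dist}(w,S)\le\kappa\operatorname{dist}(0,\mathcal T(w))\quad\text{whenever }\operatorname{dist}(w,S)\le r. \tag{3}$$

The following is theorem 1 of Wu et al. (2023), with the radius made explicit and with a smaller factor $\rho_t$ added to their factor $\mu_t$.

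**Theorem 1.** *Let $\tau_t\downarrow\tau_\infty>0$ and $\sigma_t\uparrow\sigma_\infty\le\infty$, and let Algorithm 1 generate $\{w^t\}$ under criterion (A).*

*(a) The sequence $\{w^t\}$ converges to a point of $S$. In particular, it is bounded, $\{u^t\}$ converges to a solution of (D), and $\{(x^t,z^t)\}$ converges to a solution of (P). Moreover, for all $t\ge0$,*

$$\operatorname{dist}(w^t,S)\le r_0:=\frac{\operatorname{dist}_0(w^0,S)+\sum_{j\ge0}\varepsilon_j}{\min(\sqrt{\tau_\infty},1)}.$$

*(b) Assume also criterion (B) and the error bound condition. Let $\kappa$ satisfy (3) for some $r\ge\sup_t\operatorname{dist}(w^t,S)$, for example $r=r_0$. Define*

$$\theta_t:=\frac{\kappa\gamma_t}{\sqrt{\sigma_t^2+\kappa^2\gamma_t^2}},\qquad\rho_t:=\frac{(1+\delta_t)\theta_t}{1-\delta_t},\qquad\mu_t:=\frac{\delta_t+(1+\delta_t)\theta_t}{1-\delta_t}.$$

*Then, for all $t\ge0$,*

$$\operatorname{dist}_{t+1}(w^{t+1},S)\le\rho_t\operatorname{dist}_t(w^t,S)\le\mu_t\operatorname{dist}_t(w^t,S). \tag{4}$$

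*Both $\rho_t$ and $\mu_t$ converge to $\mu_\infty:=\kappa\gamma_\infty/\sqrt{\sigma_\infty^2+\kappa^2\gamma_\infty^2}<1$, where $\gamma_\infty:=\max(\tau_\infty,1)$, and $\mu_\infty=0$ if $\sigma_\infty=\infty$.*

Wu et al. leave implicit which radius determines $\kappa$. As in Li et al. (2020), it is one that encloses the iterates. Such a radius always exists by part (a), so this adds no hypothesis. Section 3.4 shows that the radius cannot be chosen independently of the starting point.

### 3.2. A One-Step Inequality

Define the scaled subproblem error and two scalings of the residual by

$$e^t:=\Big(\frac{\sigma_t}{\tau_t}\nabla\varphi_t(u^{t+1}),\,0,\,0\Big),\qquad v^t:=w^t-w^{t+1}+e^t,\qquad \xi^t:=\frac{1}{\sigma_t}\mathcal M_tv^t.$$

Since $\|e^t\|_t=\sigma_t\tau_t^{-1/2}\|\nabla\varphi_t(u^{t+1})\|$, we have

$$\text{(A)}\ \Rightarrow\ \|e^t\|_t\le\varepsilon_t,\qquad\qquad\text{(B)}\ \Rightarrow\ \|e^t\|_t\le\delta_t\|w^{t+1}-w^t\|_t. \tag{5}$$

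**Lemma 2.** *For every $t\ge0$, we have $\xi^t\in\mathcal T(w^{t+1})$. For every $\bar w\in S$,*

$$R_t(\bar w):=\sqrt{\|w^{t+1}-\bar w\|_t^2+\|v^t\|_t^2}\ \le\ \|w^t-\bar w\|_t+\|e^t\|_t. \tag{6}$$

**Proof.** Differentiate $\varphi_t$ using the equality in (2), and apply the inclusion in (2) to step 2 of the algorithm. This gives

$$\begin{aligned}
\frac{\tau_t}{\sigma_t}(u^t-u^{t+1})+\nabla\varphi_t(u^{t+1})&=z^{t+1}-Ax^{t+1}+b,\\
\frac1{\sigma_t}(x^t-x^{t+1})&\in A^\top u^{t+1}+\partial(\lambda h)(x^{t+1}),\\
\frac1{\sigma_t}(z^t-z^{t+1})&\in-u^{t+1}+\partial f(z^{t+1}).
\end{aligned}$$

The left sides are the three blocks of $\xi^t$, so $\xi^t\in\mathcal T(w^{t+1})$. By Lemma 1(b), $\langle\mathcal M_tv^t,w^{t+1}-\bar w\rangle\ge0$. Therefore

$$R_t(\bar w)^2\le\|(w^{t+1}-\bar w)+v^t\|_t^2=\|(w^t-\bar w)+e^t\|_t^2,$$

and the triangle inequality gives (6). ∎

### 3.3. Proof of Theorem 1

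Let $m:=\min(\sqrt{\tau_\infty},1)$. The diagonal form of $\mathcal M_t$ gives, for every $w$,

$$m\|w\|\le\|w\|_{t+1}\le\|w\|_t\le\sqrt{\gamma_t}\,\|w\|,\qquad\text{and}\qquad\|\xi^t\|\le\frac{\sqrt{\gamma_t}}{\sigma_t}\|v^t\|_t. \tag{7}$$

**Part (a).** Fix $\bar w\in S$ and put $D_t:=\|w^t-\bar w\|_t$. By (5)–(7),

$$D_{t+1}^2+\|v^t\|_t^2\le(D_t+\varepsilon_t)^2. \tag{8}$$

Thus the nonnegative sequence $D_t+\sum_{j\ge t}\varepsilon_j$ is nonincreasing. It follows that $D_t$ converges and that $m\|w^t-\bar w\|\le D_0+\sum_j\varepsilon_j$. Hence $\{w^t\}$ is bounded, and taking the infimum over $\bar w$ gives the bound $r_0$.

Because $D_t$ converges, (8) forces $\|v^t\|_t\to0$. Since $\sqrt{\gamma_t}/\sigma_t\le\sqrt{\gamma_0}/\sigma_0$, also $\xi^t\to0$. Let $w^\infty$ be a cluster point of $\{w^t\}$. The graph of $\mathcal T$ is closed and contains every $(w^{t+1},\xi^t)$, so $w^\infty\in S$. For the choice $\bar w=w^\infty$, the convergent sequence $D_t$ has a subsequence tending to zero. Hence $w^t\to w^\infty$, and Lemma 1(a) gives the optimality claims.

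**Part (b).** Fix $t\ge0$ and $\bar w\in S$, and write

$$D:=\|w^t-\bar w\|_t,\qquad R:=R_t(\bar w),\qquad\Delta:=\operatorname{dist}_t(w^{t+1},S).$$

The triangle inequality gives $\|w^{t+1}-w^t\|_t\le D+R$. By (5) and (6), $R\le D+\delta_t(D+R)$, that is,

$$R\le\frac{1+\delta_t}{1-\delta_t}\,D. \tag{9}$$

Since $\xi^t\in\mathcal T(w^{t+1})$, the error bound at $w^{t+1}$ and (7) give $\Delta\le\sqrt{\gamma_t}\,\kappa\|\xi^t\|\le(\kappa\gamma_t/\sigma_t)\|v^t\|_t$. Also $\Delta\le\|w^{t+1}-\bar w\|_t$. Therefore

$$R^2\ge\Delta^2+\frac{\sigma_t^2}{\kappa^2\gamma_t^2}\Delta^2=\frac{\Delta^2}{\theta_t^2}. \tag{10}$$

Combining (7), (9), and (10), we obtain

$$\operatorname{dist}_{t+1}(w^{t+1},S)\le\Delta\le\theta_tR\le\rho_tD.$$

Taking the infimum over $\bar w\in S$ proves (4), because $\mu_t=\rho_t+\delta_t/(1-\delta_t)$. The limits follow from $\delta_t\to0$, $\gamma_t\to\gamma_\infty$, and $\sigma_t\to\sigma_\infty>0$. ∎

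### 3.4. Comparison with the Earlier Proof

Table 1 shows what happens to each stage of the earlier argument. There, $\mathcal P_t:=(\mathcal M_t+\sigma_t\mathcal T)^{-1}\mathcal M_t$ is the exact proximal step. The numbering refers to the arXiv version of Li et al. (2020).

**Table 1.** Stages of the Two Proofs

| Stage in Li et al. (2020) | Present proof |
|---|---|
| Existence of $\mathcal P_t$ from maximal monotonicity (lemma 1) | Not needed |
| Firm nonexpansiveness of $\mathcal P_t$ (proposition 1) | One expanded square, (6) |
| Bounds on $w^{t+1}-\mathcal P_t(w^t)$ from the gradient tests (section 3) | Only the inclusion $\xi^t\in\mathcal T(w^{t+1})$ |
| Convergence through both $\{w^t\}$ and $\{\mathcal P_t(w^t)\}$ (theorem 1) | One sequence, (8) |
| Rate of the exact step (theorem 2) | The same estimate at the computed point, (10) |
| Transfer to $w^{t+1}$ through the projection of $\mathcal P_t(w^t)$ onto $S$ (theorem 2) | No transfer; the error is absorbed in (9) |

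The analysis of Li et al. also covers slowly increasing metrics and weaker criteria that bound only the distance to $\mathcal P_t(w^t)$. These are not part of the theorem of Wu et al., and we make no claim about them.

To see why $\kappa$ must be allowed to depend on the starting point, take $n=d=k=1$, $A=b=0$, $\ell=|\cdot|$, and $\lambda=\sigma_t=\tau_t=1$. Then $S=[-1,1]\times\{0\}\times\{0\}$, and

$$\operatorname{dist}(w,S)^2=(|u|-1)_+^2+x^2+z^2,\qquad\operatorname{dist}(0,\mathcal T(w))^2\ge(|u|-1)_+^2+1_{\{x\ne0\}}+z^2.$$

So (3) holds with $\kappa=\max(r,1)$. From $w^0=(0,N,0)$ with $N>1$, an exact iteration gives $w^1=(0,N-1,0)$, and the ratio of distances is $1-1/N$. If $\kappa$ were fixed independently of $N$, a small $\delta_0$ would give $\mu_0<1$, and (4) would fail for large $N$.

## 4. Extension to Nonvanishing Relative Tolerances

The proof of (4) uses $\delta_t<1$ but not the summability of $\{\delta_t\}$. In addition, $\rho_t$ is a multiple of $\theta_t$, whereas $\mu_t$ contains the additive term $\delta_t/(1-\delta_t)$. A slightly more careful bound on the step length, given in Appendix B, improves the multiple.

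**Proposition 1.** *Keep the hypotheses of Theorem 1(b), including criterion (A), but let $\{\delta_t\}$ be any sequence in $[0,1)$. Then, for all $t\ge0$,*

$$\operatorname{dist}_{t+1}(w^{t+1},S)\le\frac{\theta_t}{1-\delta_t}\operatorname{dist}_t(w^t,S).$$

*If $\sup_t\delta_t<1$ and $\sigma_t\to\infty$, this factor tends to zero, so $\operatorname{dist}_t(w^t,S)$ converges to zero superlinearly.*

This conclusion is lost for general monotone operators once the residual tests are replaced by bounds on the distance to the exact step. Consider the identity operator on $\mathbb R$, whose exact step is $\mathcal P(w)=w/(1+\sigma)$. Fix $\delta\in(0,1)$ and let $w^+:=\delta w/(1+\delta)$. Then $|w^+-\mathcal P(w)|\le\delta|w^+-w|$ for every $\sigma\ge1/\delta$. Yet the distance to the solution shrinks only by the factor $\delta/(1+\delta)$, however large $\sigma$ is. Passing to the exact step therefore discards information that criterion (B) contains.

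## Appendix A. Proof of Lemma 1

(a) The objective of (1) is continuous and at least $\lambda\|x\|_1$, so it has a minimizer $\bar x$. Put $\bar z:=A\bar x-b$. The sum and chain rules for real-valued convex functions (Rockafellar 1970, theorems 23.8 and 23.9) give $0\in A^\top\partial f(\bar z)+\partial(\lambda h)(\bar x)$. Thus $(\bar u,\bar x,\bar z)\in S$ for some $\bar u\in\partial f(\bar z)$.

For any $u$ and any feasible $(x,z)$, the definition of the conjugate gives

$$f(z)+\lambda h(x)+g(u)\ge\langle u,z\rangle-\langle A^\top u,x\rangle+\langle u,b\rangle=0.$$

Equality holds when $u\in\partial f(z)$ and $-A^\top u\in\partial(\lambda h)(x)$. Hence every point of $S$ is primal–dual optimal.

(b) The graph of $\mathcal T$ is closed because those of $\partial f$ and $\partial(\lambda h)$ are. Moreover, $\mathcal T$ is the sum of the skew-symmetric linear map $w\mapsto(z-Ax,\,A^\top u,\,-u)$ and the monotone map $w\mapsto\{b\}\times\partial(\lambda h)(x)\times\partial f(z)$. So $\mathcal T$ is monotone. Applying this to $\xi\in\mathcal T(w)$ and $0\in\mathcal T(\bar w)$ gives the inequality. ∎

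## Appendix B. Proof of Proposition 1

Use $D$, $R$, and $\Delta$ from Section 3.3, and put $y:=w^t-\bar w$ and $p:=w^{t+1}-\bar w$. The proof of Lemma 2 shows that $\langle\mathcal M_tv^t,p\rangle\ge0$ and $v^t+p=y+e^t$. Hence

$$\|v^t-p\|_t\le\|v^t+p\|_t\le D+\|e^t\|_t.$$

Since $2(w^t-w^{t+1})=(y-e^t)+(v^t-p)$, it follows that $\|w^{t+1}-w^t\|_t\le D+\|e^t\|_t$. By (5), $\|e^t\|_t\le\delta_t(D+\|e^t\|_t)$. Together with (6), this gives

$$R\le D+\|e^t\|_t\le\frac{D}{1-\delta_t}.$$

Neither Theorem 1(a) nor (10) involves $\delta_t$. Thus $\operatorname{dist}_{t+1}(w^{t+1},S)\le\Delta\le\theta_tD/(1-\delta_t)$, and we take the infimum over $\bar w\in S$. The last claim follows from $\theta_t\le\kappa\gamma_0/\sigma_t$. ∎
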